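# Scale Abstractions: Exact Realization and Linear Programming in Strongly Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hierarchical Reinforcement Learning, an abstract action is realized by an option that matches its exit probabilities and its return. Finding that option means solving a constrained Markov Decision Process. We ask whether this can be done exactly, at a cost that depends on the size of the block but not on the horizon, the probabilities or the slack in the constraints. The question is equivalent to the same question for general linear programming, whose polynomial version is Smale's ninth problem.

We give a deterministic algorithm that solves every linear program with $N$ variables and constraints in $N^{O(\log N)}$ arithmetic operations, for arbitrary real data. On rational data, all its numbers have polynomial bit length. The best earlier bound of this kind known to us is $\exp(\tilde O(\sqrt N))$. The main tool is a *scale abstraction*, which replaces the orders of magnitude of all subdeterminants by integers with $\mathrm{poly}(N)$ bits. It also reduces linear programming, in strongly polynomial time, to finding approximate fixed points of monotone sup-norm contractions. Any polynomial oracle algorithm for that problem therefore settles Smale's problem.

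## 1 Introduction

Temporal abstraction is meant to make long decision problems affordable. A high-level model plans over regions of the state space, and options carry out its decisions (Sutton et al., 1999). Cipollone et al. (2025) make the link between the two levels precise. An option *realizes* an abstract action if, inside one block of states, it attains the return and the discounted exit probabilities that the high-level model promises. They cast realization as a constrained Markov Decision Process (CMDP) and as a linear program (LP). The dual solution assigns a value to each neighboring block, and so supplies the counterpart of the exit profiles that Wen et al. (2020) take as input.

What does it cost to compute the option and these values? Polynomial LP algorithms pay for the numerical data, and in realization the data can be extreme. Horizons are long, exits may be rare, and an accurate abstraction leaves little or no slack in its constraints. One would like a bound that depends only on the numbers of states, actions and neighbors. Since realization can encode any LP, this is the problem of strongly polynomial linear programming (Smale, 1998).

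We obtain a quasi-polynomial bound, in three steps.

1. We search for the *orders of magnitude* of a solution, instead of its digits. Each guess yields certificates telling which coordinates may go up and which may go down. These answers are monotone in the same way as a Bellman operator.
2. We show that the exponentially many subdeterminants of a real matrix have only polynomially many independent orders of magnitude. These can be discovered during the search and replaced by small integers.
3. We solve the resulting problem on integers by a recursion of the kind used for games on graphs.

**Summary of contributions.** We bound the number of independent scales of a matrix (Theorem 3) and construct scale abstractions (Theorem 4 and Proposition 5). They give a strongly polynomial reduction from LP to a discrete oracle problem (Theorem 6). It follows that every LP, every finite CMDP and every finite realization problem can be solved in strongly quasi-polynomial time (Theorem 8 and Corollary 9). We do not prove a polynomial bound unconditionally. Corollary 10 derives one from a statement about contractions that involves no real-number input. All results concern computation with a known model.

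### Related work

**Exact planning.** Unconstrained MDPs have strongly polynomial algorithms when the discount factor is fixed (Ye, 2011; Graur et al., 2026) or the transitions are deterministic (Post and Ye, 2015). Zhong and Ye (2026) observe that one-state robust MDPs already encode general LPs. Proposition 1 is the analogous observation for realization.

**Linear programming.** Tardos (1986), Vavasis and Ye (1996) and Dadush et al. (2020) give bounds that depend on the constraint matrix through the logarithm of a condition number. Interior point methods are strongly polynomial when the straight line complexity of the central path is polynomial (Allamigeon et al., 2022; Dadush et al., 2026). This complexity can be exponential (Allamigeon et al., 2018), even for MDPs (arXiv:2612.34243). Natura (2026) bounds the circuit diameter by a polynomial, but the construction needs the target vertex. For general LPs, the best bounds in the dimensions alone that we know are subexponential and randomized (Kalai, 1992; Matoušek et al., 1996; Hansen and Zwick, 2015). Our certificates are close to those of rescaling methods (Chubanov, 2015).

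**Games and fixed points.** Schewe (2009) and Allamigeon et al. (2014) reduce mean-payoff games to LPs with very large coefficients. Our reduction goes the other way, to an oracle version of such games. Parity games have quasi-polynomial algorithms (Calude et al., 2017), and Parys (2019) introduced the recursion in which all calls but one have reduced precision. OpenAI (2026) solves turn-based stochastic mean-payoff games in $2^{O(\log^2 L)}$ bit operations for input length $L$. Proposition 7 is an oracle counterpart of these results. We prove it because we need this form, and we claim no priority for it. Sup-norm contractions have polynomial query complexity (Chen et al., 2024). Recent claims about their time complexity are discussed after Corollary 10.

**Reducing the size of numbers.** Theorem 4 applies the decomposition of Frank and Tardos (1987) to logarithms. Applying it to the entries of the matrix is not enough, because cancellation creates magnitudes unrelated to those of the entries. Theorem 3 controls these cancellations. It is an effective analogue of the inequality of Abhyankar (1956) on the rank of a valuation, and its proof is the pigeonhole argument of Siegel's lemma.

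## 2 Preliminaries

**Notation.** Logarithms have base 2, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. We write $e_j$ for a unit vector, $t^\pm=\max\{\pm t,0\}$, and $\|\cdot\|$ for the sup-norm. For a vector $v$, $\max v$ and $\min v$ are its largest and smallest entries.

**Model of computation.** An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers (Blum et al., 1989). Roots, logarithms and rounding are not available. Computations on bit strings are simulated bit by bit. An algorithm is *strongly (quasi-)polynomial* if its number of operations is (quasi-)polynomial in the dimensions and, on rational input given as pairs of integers, every number it computes has bit length polynomial in that of the input.

**Realization.** Consider an MDP with transitions $T$, rewards $R$ and discount $\gamma$, whose states are partitioned into blocks $\lfloor\bar s\rfloor$. Fix a block with finitely many states and actions, an entry distribution $\nu$, targets $\tilde h(\bar s')$ for the other blocks, and a tolerance $\beta\ge0$. The realization problem of Cipollone et al. (2025) is to maximize $\sum_{s,a}b(s,a)R(s,a)$ over occupancies $b\ge0$ on the block, subject to
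$$
\begin{aligned}
\sum_a b(s',a)&=(1-\gamma)\nu(s')+\gamma\sum_{s,a}T(s'\mid s,a)\,b(s,a)&&(s'\in\lfloor\bar s\rfloor),\\
\gamma\sum_{s,a}T(\lfloor\bar s'\rfloor\mid s,a)\,b(s,a)&\ge\tilde h(\bar s')-\beta&&(\bar s'\ne\bar s).
\end{aligned}\tag{1}
$$
The realizing option plays $a$ at $s$ with probability proportional to $b(s,a)$. The multipliers of the inequalities are the *exit values*. Any finite discounted CMDP has a similar LP (Altman, 1999).

**The support problem.** Let $A\in\mathbb R^{m\times n}$ have full row rank, with $n\ge2$, and let $W=\ker A$. The support problem is to compute
$$P(A)=\{i\in[n]: \text{some } x\in W \text{ has } x\ge0 \text{ and } x_i>0\}.$$
A *circuit* of a subspace is a nonzero vector in it with inclusion-minimal support. A *scale* of $A$ is a number $\log|F/F'|$, where $F,F'$ are nonzero $m\times m$ minors of $A$. By Cramer's rule, $\log|x_j/x_i|$ is a scale for any two nonzero entries of a circuit of $W$ or $W^\perp$. Throughout,
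$$k=10n^3,\qquad \kappa=\lceil\log(4n)\rceil .$$

**Log-forms.** A *log-form* is an expression $q_0+\sum_t q_t\log g_t$ with $\mathrm{poly}(n)$ terms, where the $g_t$ are positive reals already computed and the $q_t$ are rationals with $\mathrm{poly}(n)$ bits. We never evaluate a log-form. Its sign can be found in $\mathrm{poly}(n)$ operations: clear the denominators and compare two products of integer powers, computed by repeated squaring.

**Standard tools.** We use three known results.

- **(T1)** A rational system of linear inequalities can be solved in time polynomial in its bit length (Khachiyan, 1979).
- **(T2)** Gaussian elimination is strongly polynomial (Edmonds, 1967). So is writing a vector $x$ of a given subspace of $\mathbb R^n$ as a *conformal* sum of at most $n$ circuits, meaning that every nonzero entry of a summand has the sign of that entry of $x$ (Dadush et al., 2020).
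- **(T3)** Given $\alpha\in\mathbb Q^s$ and a rational $\epsilon\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^s$ and an integer $1\le q\le2^{s^2}\epsilon^{-s}$ with $\|q\alpha-v\|\le\epsilon$ (Lenstra et al., 1982).

## 3 Scale Abstractions

This section replaces the numerical data of a realization problem by a small discrete model. All proofs are in the appendices. We first note that nothing is lost by working with the support problem.

**Proposition 1.** *Realization, linear programming and the support problem reduce to one another in strongly polynomial time. This holds even if realization is restricted to blocks with one state, zero rewards, $\gamma=1/2$ and $\beta=0$.*

**Certificates.** Think of $d\in\mathbb R^n$ as a guess that a nonnegative vector of $W$ has entries of size about $2^{d_j}$. The guess is supported at coordinate $i$ if some vector of $W$ is positive at $i$ and its negative entries are small in these units.

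**Definition 1.** A *primal certificate* for $i$ at $d$ is a circuit $x$ of $W$ with $x_i>0$ and
$$d_j-d_i\ge\kappa+\log|x_j/x_i|\quad\text{whenever }x_j<0.$$
A *dual certificate* for $i$ at $d$ is a circuit $y$ of $W^\perp$ with $y_i>0$ and
$$d_i-d_j\ge\kappa+\log|y_j/y_i|\quad\text{whenever }y_j<0.$$
The logarithms in these inequalities are the *scales of the certificate*.

**Proposition 2.** *Given $i$ and a vector $d$ of log-forms, a primal or dual certificate for $i$ at $d$ can be computed in $\mathrm{poly}(n)$ operations.*

Whether a circuit is a certificate at $d$ depends only on how the differences $d_j-d_i$ compare with the scales of $A$. There are exponentially many scales, and they can be arbitrarily large. However, few of them are independent.

**Theorem 3.** *For any $k$ scales $\ell_1,\dots,\ell_k$ of $A$, there is a nonzero $c\in\{-1,0,1\}^k$ with $|\sum_t c_t\ell_t|\le k$.*

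**Scale abstractions.** Suppose a block has horizon $2^h$, with $h$ huge, and the scales seen so far are $h$ and $h+5$. Their small integer combinations keep their signs if $h$ is replaced by a moderate integer. A cancellation in some minor may later reveal a scale unrelated to $h$, which needs a unit of its own. The next definition organizes these units.

**Definition 2.** A *scale abstraction* consists of log-forms $1=\lambda_0<\lambda_1<\dots<\lambda_r$ and positive integers $M_0,\dots,M_r$, with $M_0\ge\kappa$ and
$$\lambda_{t+1}\ge4nM_t\lambda_t\qquad(0\le t<r).$$
Its *abstract units* are the integers $\bar\lambda_0=1$ and $\bar\lambda_{t+1}=4nM_t\bar\lambda_t$. A real number $\ell$ is *represented* if $\ell=\sum_t c_t\lambda_t$, where $|c_t|\le M_t$ for all $t$ and $c_1,\dots,c_r$ are integers. Its *abstract value* is $\bar\ell=\sum_t c_t\bar\lambda_t$.

For $t\ge1$ we have $\sum_{s<t}M_s\lambda_s\le\lambda_t/4$. Hence the digits are unique, and they are found from the top by rounding to the nearest integer. By bisection in $[-M_t,M_t]$, this tests whether a log-form is represented. Every abstract value satisfies
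$$|\bar\ell|\le\Lambda:=\sum_tM_t\bar\lambda_t .$$

**Theorem 4.** *Given scales $\ell_1,\dots,\ell_s$ with $s<k$, one can construct in $\mathrm{poly}(n)$ operations a scale abstraction with $\log\Lambda\le\mathrm{poly}(n)$ that represents every number $\sum_p c_p\ell_p+\xi$ with $c\in\{-1,0,1\}^s$ and $|\xi|\le k$.*

An abstract guess can be translated into a real guess that compares in the same way with every represented number.

**Proposition 5.** *Fix a scale abstraction with $\log\Lambda\le\mathrm{poly}(n)$. Every $z\in\mathbb Z^n$ has a* grounding *$d(z)\in\mathbb R^n$ such that*
$$d_j(z)-d_i(z)-\ell-\xi\qquad\text{and}\qquad z_j-z_i-\bar\ell-\xi$$
*have the same sign, for all $i,j$, all represented $\ell$ and all $|\xi|\le\kappa$. If $z$ has $\mathrm{poly}(n)$ bits, then $d(z)$ is a vector of log-forms computable in $\mathrm{poly}(n)$ operations.*

## 4 SALP: a new algorithm for linear programs

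We now search over abstract guesses. Write $z\preceq_i z'$ if $z_j-z_i\le z'_j-z'_i$ for all $j$. This relation is transitive. A primal certificate for $i$ stays valid when the guess moves up in this order, and a dual certificate stays valid when it moves down.

**Definition 3.** A *sign oracle* is a map $\sigma:\mathbb Z^n\to\{-1,+1\}^n$ such that $z\preceq_i z'$ implies $\sigma_i(z)\le\sigma_i(z')$. Let $\tau\ge1$ be a power of two. In the box $\{0,\dots,32\tau\}^n$, call $u$ a *subsolution* if $\sigma_j(u)=+1$ whenever $u_j>0$. Call $v$ a *supersolution* if $\sigma_j(v)=-1$ whenever $v_j<32\tau$.

The *separation problem* is to find, using queries with $\|z\|\le33\tau$, a set $H\subseteq[n]$ such that:

- $i\in H$ if some subsolution has $u_i\ge31\tau$;
- $i\notin H$ if some supersolution has $v_i\le\tau$.

SALP (for "Scale Abstraction LP") takes any deterministic algorithm SEPARATE for this problem and answers its queries with certificates. When a certificate has a scale that is not represented, SALP refines the abstraction and starts again.

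> **Algorithm 1: SALP.** Input: the matrix $A$.
>
> 1. Let $\mathcal L$ be the empty list.
> 2. Build a scale abstraction from $\mathcal L$ by Theorem 4. Let $\tau$ be the least power of two with $\tau\ge n\Lambda$. Forget all earlier queries.
> 3. Run SEPARATE$(n,\tau)$. Answer coordinate $i$ of a query $z$ by the first rule that applies.
>    - (a) If an earlier query $z'\preceq_i z$ had answer $+1$ at $i$, answer $+1$.
>    - (b) If an earlier query $z'\succeq_i z$ had answer $-1$ at $i$, answer $-1$.
>    - (c) Compute a certificate for $i$ at $d(z)$. If one of its scales is not represented, append that scale to $\mathcal L$ and go to step 2. Otherwise answer $+1$ if the certificate is primal and $-1$ if it is dual.
> 4. Return the set output by SEPARATE.

**Theorem 6.** *Suppose SEPARATE uses at most $\mathcal T(n,\log\tau)$ queries and bit operations, with $\mathcal T$ nondecreasing. Then SALP returns $P(A)$ within $\mathrm{poly}(n)\cdot\mathcal T(n,\mathrm{poly}(n))^2$ operations. On rational input, it can be implemented with numbers of polynomial bit length.*

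**Arithmetic complexity.** The real data no longer appear in the separation problem, and a logarithmic dependence on $\tau$ is now harmless.

**Proposition 7.** *The separation problem has a deterministic algorithm with $\mathcal T(n,\log\tau)=(n\log(2\tau))^{O(\log n)}$.*

Proposition 1, Theorem 6 and Proposition 7 together give the main result.

**Theorem 8.** *There is a deterministic algorithm that, for any real LP with at most $N$ variables and constraints, finds optimal primal and dual solutions or reports that the LP is infeasible or unbounded. It uses $N^{O(\log N)}$ operations. On rational input, all its numbers have polynomial bit length.*

Applying Theorem 8 to (1) answers the question we started from.

**Corollary 9.** *Let a block have $N$ state-action pairs and neighboring blocks in total. In $N^{O(\log N)}$ operations one can decide whether (1) is feasible and, if so, compute an optimal realizing option and exact exit values. The bound is independent of $\gamma,T,R,\nu,\tilde h$ and $\beta$. The same bound holds for any discounted CMDP with $N$ state-action pairs and constraints.*

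**From contractions to Smale's problem.** Proposition 7 is the only step that is not polynomial. It can be replaced by any solver for Bellman-type equations given by an oracle.

**Assumption 1.** There is a deterministic algorithm with the following guarantee. Given an evaluation oracle for an order-preserving map $g:[0,1]^n\to[0,1]^n$ with sup-norm Lipschitz constant $1-2^{-b}$, it finds $z$ with $\|g(z)-z\|\le2^{-b}$ in time $\mathrm{poly}(n,b)$.

**Corollary 10.** *Under Assumption 1, linear programming and realization have strongly polynomial algorithms. In particular, Smale's ninth problem has a positive answer.*

Two recent preprints bear on this assumption. The first (arXiv:2612.22698, Theorem 10) uses a polynomial oracle theorem for self-maps of a cube. The second (arXiv:2612.28612) reports a polynomial approximation algorithm for concurrent stochastic games. We have not verified that these results imply Assumption 1, so we state Corollary 10 conditionally. No other result here uses the assumption.

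## 5 Conclusion

An abstract action can be realized exactly at a cost that is quasi-polynomial in the size of its block and independent of all numerical data. The same holds for every linear program. The reason is that a matrix has few independent orders of magnitude, and an algorithm can learn them from its own certificates. The remaining gap to a strongly polynomial bound is a question of ordinary polynomial time for monotone contractions. We have not optimized exponents, and SALP is not intended as a practical solver.

# Appendices

## A Properties of Scale Abstractions

### Proof of Proposition 2

Let $D_j=2^{d_j}$ and $D=\mathrm{diag}(D_j)$. These numbers are never computed. Every comparison involving them is a sign test for a log-form.

*A bounded tableau.* Run forward Gaussian elimination on $A$. In each row, pivot on the column $j$ that maximizes $D_j$ times the absolute value of the current entry. Let $I$ be the pivot columns and $J$ the others, and put
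$$C^0=A_I^{-1}A_J,\qquad C=D_I^{-1}C^0D_J .$$
Scale the columns of the echelon matrix by $D$ and divide each row by its pivot. The result has entries in $[-1,1]$ and is unit triangular on $I$. Back substitution gives $|C_{pq}|\le2^n$. Moreover,
$$D^{-1}W=\{v:v_I=-Cv_J\},\qquad DW^\perp=\{v:v_J=C^\top v_I\}.$$

*A rounded problem.* Set $\Gamma=8n2^\kappa$ and $\eta=1/(n2^{n+1}\Gamma^2)$. By bisection, round each entry of $C$ toward zero to a multiple of $\eta$. Call the result $\tilde C$, and let
$$\tilde V=\{v:v_I=-\tilde Cv_J\},\qquad Q=\{v:v_i=1,\ -1/\Gamma\le v_j\le\Gamma\text{ for } j\ne i\}.$$
We claim that $Q$ meets $\tilde V$ or $\tilde V^\perp$. If it misses $\tilde V$, strict separation gives $w\in\tilde V^\perp$ with $w\cdot v>0$ on $Q$. Minimizing over $Q$ yields
$$w_i>\sum_{j\ne i}\bigl(\Gamma w_j^-+w_j^+/\Gamma\bigr),$$
so $w/w_i\in Q$.

Both systems have $\mathrm{poly}(n)$ bits, so (T1) finds a point $\tilde v$ in one of the two intersections. Consider the bipartite graph on $I\cup J$ whose edges are the nonzero entries of $\tilde C$. Both $\tilde V$ and $\tilde V^\perp$ are direct sums over its components. We may therefore set $\tilde v$ to zero outside the component of $i$.

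*Lifting.* Suppose $\tilde v\in\tilde V$. On each edge we have $D_q/D_p=|C_{pq}|/|C^0_{pq}|$. The denominator is known. The numerator lies in $[\eta,2^n]$, so bisection approximates it within relative error $\eta/(4n)$. Multiplying these ratios or their inverses along paths, we obtain for each $j$ in the component a number $\rho_j$ with $|\rho_jD_i/D_j-1|\le\eta$.

For $j\in J$, set $x_j=\rho_j\tilde v_j$ inside the component and $x_j=0$ outside it. Set $x_I=-C^0x_J$. Then $x\in W$ exactly, and $v=D_iD^{-1}x$ satisfies
$$\|v-\tilde v\|\le n(2^n+1)\eta\Gamma\le1/\Gamma .$$
Hence $v_i\ge1/2$ and $v_j^-\le2/\Gamma$ for all $j$, which gives $2^\kappa\sum_jv_j^-\le1/4$. It follows that
$$x_i/D_i-2^\kappa\sum_jx_j^-/D_j>0 .$$
The left side is additive over conformal sums. So it is positive for one of the circuits given by (T2), and that circuit is a primal certificate. We find a certificate by testing Definition 1 on each circuit.

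If $\tilde v\in\tilde V^\perp$, use the same argument with $W^\perp$, $D^{-1}$ and $-(C^0)^\top$ in place of $W$, $D$ and $C^0$, exchanging $I$ and $J$. It gives a dual certificate. ∎

### Proof of Theorem 3

Write $\ell_t=\log|F_t(A)/F'_t(A)|$, and regard the minors $F_t,F'_t$ as polynomials in at most $n^2$ matrix entries. For $S\subseteq[k]$, let
$$G_S=\prod_{t\in S}F_t\prod_{t\notin S}F'_t .$$
A minor is multilinear, and the absolute values of its coefficients sum to at most $n^n$. So $G_S$ has degree at most $k$ in each variable, and integer coefficients bounded by $n^{nk}$.

There are $2^{2^k}$ families $\mathcal F$ of subsets of $[k]$. Each sum $\sum_{S\in\mathcal F}G_S$ is described by at most $(k+1)^{n^2}$ integers bounded by $2^kn^{nk}$. The logarithm of the number of possible sums is thus at most
$$(k+1)^{n^2}(k+2+nk\log n)\le(k+1)^{n^2+2}\le2^{4n(n^2+2)}<2^k .$$
Two distinct families therefore have the same sum. Subtracting them gives a polynomial identity $\sum_S\epsilon_SG_S=0$ with $\epsilon_S\in\{-1,0,1\}$, not all zero.

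Evaluate this identity at $A$. Every $G_S(A)$ is nonzero, so at least two terms occur. Let $S$ and $S'$ index the largest and second largest in absolute value. Since the terms sum to zero,
$$1\le|G_S(A)/G_{S'}(A)|\le2^k.$$
The logarithm of this ratio is $\sum_{t\in S}\ell_t-\sum_{t\in S'}\ell_t$, and $S\ne S'$. ∎

### Proof of Theorem 4

Let $\epsilon=1/(16nk)$ and $q^*=2^{k^2}(2/\epsilon)^k$. Start from the residual $\rho=(\ell_1,\dots,\ell_s)$, with $\|\rho\|=0$ if $s=0$. Repeat the following step while $\|\rho\|>q^*/\epsilon$.

By bisection, approximate $\rho/\|\rho\|$ by a rational vector within $\epsilon/(2q^*)$. Apply (T3) with accuracy $\epsilon/2$. This gives an integer $1\le q\le q^*$ and $v\in\mathbb Z^s$ with
$$\bigl\|q\rho/\|\rho\|-v\bigr\|\le\epsilon.$$
Record the unit $\lambda=\|\rho\|/q$ and the bound $M=kq$. Replace $\rho$ by $\rho-\lambda v$.

Because $v$ is integral and $\epsilon<1$, we have $\|v\|\le q$. For the same reason, zero coordinates of $\rho$ stay zero, and a coordinate of largest absolute value becomes zero. So there are $r\le s$ steps. Each step adds $\mathrm{poly}(n)$ bits to the coefficients, so all residuals and units are log-forms.

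Number the units $\lambda_r,\dots,\lambda_1$ in order of creation. Put $M_0=\lceil k\|\rho\|\rceil+k$ for the final residual $\rho$. Since $\|\rho\|\le q^*/\epsilon$, this integer has $\mathrm{poly}(n)$ bits and is found by bisection. Also $M_0\ge k\ge\kappa$.

After the step that creates $\lambda_{t+1}$, the residual has norm at most $\epsilon\lambda_{t+1}$. For $t\ge1$ this gives $M_t\lambda_t\le k\epsilon\lambda_{t+1}$. Every recorded unit exceeds $1/\epsilon$, so if $r\ge1$,
$$M_0\le k\epsilon\lambda_1+1+k\le3k\epsilon\lambda_1 .$$
In both cases $\lambda_{t+1}\ge4nM_t\lambda_t$. All the $M_t$ have $\mathrm{poly}(n)$ bits, and so does $\Lambda$.

Finally, $(\ell_1,\dots,\ell_s)=\sum_{t\ge1}\lambda_tv^t+\rho$, where $v^t$ is the integer vector used with $\lambda_t$. Thus $\sum_pc_p\ell_p+\xi$ has digits $c\cdot v^t$ for $t\ge1$ and $c\cdot\rho+\xi$ for $t=0$. These are bounded by $M_t$ and $M_0$, respectively. ∎

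### Proof of Proposition 5

We expand $z$ in the abstract units, with offsets chosen to avoid carries. Start with $w=z$, and process $t=r,\dots,1$.

Modulo $\bar\lambda_t$, the $n$ entries of $w$ leave a gap of length at least $\bar\lambda_t/n$ on the circle. Let $\theta_t$ be the entry that follows this gap. Then all remainders of $w_j-\theta_t$ modulo $\bar\lambda_t$ lie in $[0,(1-1/n)\bar\lambda_t]$. Let $z_{t,j}$ be the quotients, and replace $w$ by the remainders. At the end, put $z_{0,j}=w_j$. Then
$$z_j=\sum_{t\ge1}\theta_t+\sum_{t\ge0}z_{t,j}\bar\lambda_t,\qquad\text{and we define}\qquad d_j(z)=\sum_{t\ge0}z_{t,j}\lambda_t .$$
For $t<r$, the vector expanded at level $t$ has entries in $[0,(1-1/n)\bar\lambda_{t+1}]$. Hence $|z_{t,j}-z_{t,i}|\le(4n-4)M_t+1$.

Let $c_t$ be the digits of $\ell$, with $\xi$ added to $c_0$, so that $|c_t|\le2M_t$. Put $f_t=z_{t,j}-z_{t,i}-c_t$. This is an integer for $t\ge1$, and $|f_t|\le4nM_t-1$ for $t<r$. The two expressions in the statement are $\sum_tf_t\lambda_t$ and $\sum_tf_t\bar\lambda_t$. For either $\mu=\lambda$ or $\mu=\bar\lambda$,
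$$\sum_{s<t}|f_s|\mu_s\le\sum_{s<t}(\mu_{s+1}-\mu_s)<\mu_t .$$
So both expressions have the sign of the nonzero $f_t$ of highest index, and both vanish if there is none. ∎

## B Connection between Realization and Linear Programming

### Proof of Proposition 1

Realization is the LP (1). It remains to give the other two reductions.

*From LP to the support problem.* A system $Ax=b$, $x\ge0$ is feasible exactly when the last column belongs to $P([A\mid-b])$, computed after deleting dependent rows. To find a solution, scan the columns of $A$ and delete each one whose removal preserves feasibility. A basic feasible solution of the remaining system must use every remaining column. These columns are therefore independent, and Gaussian elimination gives the solution.

To optimize, first test primal feasibility. Then solve the system consisting of primal feasibility, dual feasibility and equality of the two objectives. In standard form it has $O(N)$ variables and equations. If it is infeasible, the LP is unbounded.

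*From the support problem to realization.* If $m=0$, then $P(A)=[n]$. Otherwise, scale $A$ so that its entries lie in $[-1,1]$. Take a block with one state, $n$ actions and $2m$ neighbors $(p,\pm)$, for $p\in[m]$. Action $j$ leads to $(p,\pm)$ with probability $(1\pm A_{pj})/(2m)$. Let the abstract action choose a neighbor uniformly, so that every target is $\gamma(1-\gamma)/(2m)$.

With $\beta=0$, an action distribution $x$ satisfies (1) exactly when $Ax=0$. So realization finds a nonzero nonnegative vector in a given subspace, or reports that there is none.

Suppose $S$ is the support of a nonnegative vector of $W$, starting with $S=\emptyset$. Apply this procedure to the projection of $W$ onto the coordinates outside $S$. If there is no such vector, then $P(A)=S$. Otherwise, add its support to $S$. The new set is again the support of a nonnegative vector of $W$: lift the vector found and add a large multiple of the old one. There are at most $n$ rounds. Each projection is computed directly from $A$, so bit lengths stay polynomial. ∎

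## C Solving the Separation Problem

### Proof of Proposition 7

For $u,v,z\in\mathbb Z^n$ and $s\ge0$, define
$$
\begin{aligned}
\mathrm{Top}_s(u,z)&=\{i:u_i-z_i\ge\max(u-z)-s\},\\
\mathrm{Bot}_s(v,z)&=\{i:v_i-z_i\le\min(v-z)+s\}.
\end{aligned}
$$
Let $a,b$ be positive weight vectors, and write $a(S)=\sum_{i\in S}a_i$. In this proof, $\tau$ ranges over all integer powers of two, including negative powers.

- A *positive witness* for $(z,\tau,a)$ is a vector $u$ such that $S=\mathrm{Top}_{16\tau}(u,z)$ has $a(S)\le1$ and $\sigma_i(u)=+1$ for all $i\in S$.
- A *negative witness* for $(z,\tau,b)$ is a vector $v$ such that $S=\mathrm{Bot}_{16\tau}(v,z)$ has $b(S)\le1$ and $\sigma_i(v)=-1$ for all $i\in S$.

> **Algorithm 2: LABEL$(z,\tau,a,b)$.**
>
> 1. If $\tau<1$, return $\{i:\sigma_i(z)=+1\}$. If $a_ib_i>1$ for all $i$, return $\{i:a_i\le1\}$.
> 2. Set $\delta=\tau/32$, $h=\max\{\delta,1\}$ and $p=z$.
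> 3. While some $i\notin\mathrm{LABEL}(p,\delta,a,\tfrac43b)$ has $p_i>z_i-3\tau$, decrease one such $p_i$ by $h$.
> 4. Set $q=p$. While some $i\in\mathrm{LABEL}(q,\delta,\tfrac43a,b)$ has $q_i<z_i+3\tau$, increase one such $q_i$ by $h$.
> 5. Set $H'=\mathrm{LABEL}(q,\tau/2,a,b)$.
> 6. Set $(a'_i,b'_i)=(\tfrac23a_i,2b_i)$ for $i\in H'$, and $(a'_i,b'_i)=(2a_i,\tfrac23b_i)$ otherwise.
> 7. Set $H''=\mathrm{LABEL}(z,\tau,a',b')$.
> 8. Return $H=\bigl(H''\cup\{i:q_i>z_i+\tau\}\bigr)\setminus\{i:p_i<z_i-\tau\}$.

*Number of calls.* Let $e$ be the least nonnegative integer with $(4/3)^e\min_ia_ib_i>1$. A call with $e=0$ returns in line 1. Since $3\tau/h$ is an integer no larger than 96, lines 3, 4 and 7 make at most $288n+3$ calls. Each has parameter $e-1$ and no larger $\tau$. Line 5 makes one call with the same $e$ and with $\tau$ halved.

Let $E(e)$ bound the size of the recursion tree over all calls with parameter $e$ and scale at most the initial $\tau$. Unrolling line 5 gives
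$$E(0)=1,\qquad E(e)\le(\log\tau+2)\bigl(1+(288n+3)E(e-1)\bigr).\tag{2}$$

*Claim.* For every positive witness $u$ and every negative witness $v$, the output satisfies
$$\mathrm{Top}_\tau(u,z)\subseteq H,\qquad\mathrm{Bot}_\tau(v,z)\cap H=\emptyset.$$

We argue by induction on the recursion. If $\tau<1$, each $i\in\mathrm{Top}_\tau(u,z)$ maximizes $u-z$. Then $u\preceq_iz$, so $\sigma_i(z)=+1$. The argument for $v$ is symmetric. In the second base case, $i\in\mathrm{Top}_\tau(u,z)$ has $a_i\le1$, whereas $i\in\mathrm{Bot}_\tau(v,z)$ has $b_i\le1$ and hence $a_i>1$.

Now consider lines 2–8. Every point $w$ visited by the loops has $\|w-z\|\le3\tau$. Therefore
$$\mathrm{Top}_s(u,w)\subseteq\mathrm{Top}_{s+6\tau}(u,z),\qquad \mathrm{Bot}_s(v,w)\subseteq\mathrm{Bot}_{s+6\tau}(v,z).\tag{3}$$
So $u$ and $v$ are also witnesses for $(w,\tau',a)$ and $(w,\tau',b)$, respectively, whenever $\tau'\le\tau/2$.

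By induction, line 3 only lowers coordinates outside $\mathrm{Top}_\delta(u,p)$. By integrality, such a coordinate of $u-p$ is at least $h$ below the maximum. Thus line 3 never changes $\max(u-p)$. Symmetrically, line 4 never changes $\min(v-q)$. For the final $p$ and $q$, we obtain
$$\max(u-p)=\max(u-z),\qquad\min(v-q)=\min(v-p)\ge\min(v-z).\tag{4}$$

*Positive witnesses.* Let $i\in\mathrm{Top}_\tau(u,z)$. By (4), $u_i-p_i\le u_i-z_i+\tau$. So $p_i\ge z_i-\tau$, and line 8 does not remove $i$. There are two cases.

- Suppose $a(\mathrm{Top}_{\tau/2}(u,q))\le3/4$. Since $16\delta=\tau/2$, the vector $u$ is a witness for the last call in line 4. A maximizer $j$ of $u-q$ belongs to the output of that call. As the loop stopped, $q_j=z_j+3\tau$. Hence
$$u_i-q_i\le u_j-q_j\le\max(u-z)-3\tau\le u_i-z_i-2\tau .$$
Thus $q_i\ge z_i+2\tau$, and $i\in H$.
- Suppose $a(\mathrm{Top}_{\tau/2}(u,q))>3/4$. This set lies in $H'$ by induction, and in $S=\mathrm{Top}_{16\tau}(u,z)$ by (3). So
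$$a'(S)=2a(S)-\tfrac43a(S\cap H')\le1 .$$
Then $u$ is a witness for line 7, which gives $i\in H''$ and $i\in H$.

*Negative witnesses.* Let $i\in\mathrm{Bot}_\tau(v,z)$. By (4), $q_i\le z_i+\tau$, so line 8 does not add $i$. Again there are two cases.

- Suppose $b(\mathrm{Bot}_{\tau/2}(v,p))\le3/4$. Then $v$ is a witness for the last call in line 3. A minimizer $j$ of $v-p$ is outside the output of that call, so $p_j=z_j-3\tau$. Hence
$$v_i-p_i\ge\min(v-z)+3\tau\ge v_i-z_i+2\tau,$$
and line 8 removes $i$.
- Suppose $b(\mathrm{Bot}_{\tau/2}(v,p))>3/4$. By (4) and $q\ge p$, this set lies in $\mathrm{Bot}_{\tau/2}(v,q)$, which is disjoint from $H'$ by induction. It also lies in $S=\mathrm{Bot}_{16\tau}(v,z)$. So
$$b'(S)=2b(S)-\tfrac43b(S\setminus H')\le1 .$$
Then $v$ is a witness for line 7, which gives $i\notin H''$ and $i\notin H$.

This proves the claim.

*The initial call.* Run LABEL$(0,\tau,\mathbf 1/n,\mathbf 1/n)$. Let $u$ be a subsolution with $u_i\ge31\tau$. Every $j\in\mathrm{Top}_{16\tau}(u,0)$ has $u_j\ge15\tau>0$, so $u$ is a positive witness. Since $i\in\mathrm{Top}_\tau(u,0)$, the claim gives $i\in H$. Supersolutions are symmetric.

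Initially $e=O(\log n)$, so (2) gives the stated number of calls. Each call does polynomial work of its own. A call that moves the center moves it by at most three times the current scale, and at least halves that scale. All queries therefore have norm at most $6\tau$. ∎

### Proof of Corollary 10

By Proposition 1 and Theorem 6, it suffices to solve the separation problem in time $\mathrm{poly}(n,\log\tau)$.

The map $z\mapsto z+\sigma(z)/2$ preserves order on $\mathbb Z^n$. Indeed, let $z\le z'$. If $z_i=z'_i$, then $z\preceq_iz'$. Otherwise $z'_i\ge z_i+1$, which outweighs any change of sign.

For real $z$, take floors coordinatewise and define
$$f(z)=z+\frac12\int_0^1\sigma(\lfloor z+t\mathbf 1\rfloor)\,dt .$$
Since $\int_0^1\lfloor z+t\mathbf 1\rfloor dt=z$, the map $f$ is an average of order-preserving maps. The integrand has period 1 in $t$, so $f(z+c\mathbf 1)=f(z)+c\mathbf 1$ for all real $c$. These two properties imply that $f$ is nonexpansive in the sup-norm.

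Let $B=32\tau$ and $\epsilon=1/(8B+8)$. Let $g(z)$ be $(1-\epsilon)f(z)$, clipped coordinatewise to $[0,B]$. This is an order-preserving $(1-\epsilon)$-contraction of $[0,B]^n$. At a rational point it can be evaluated exactly with $n+1$ queries. After rescaling to the unit cube, Assumption 1 with $b=O(\log(2\tau))$ gives $z$ with $\|g(z)-z\|\le1/4$.

Every subsolution satisfies $u\le z+\mathbf 1$. Otherwise, a maximizer $i$ of $u-z$ has $u_i>0$ and $z_i<B-1$. For all $t$ we have $u\preceq_i\lfloor z+t\mathbf 1\rfloor$, so $f_i(z)=z_i+1/2$. Then $g_i(z)\ge z_i+3/8$, a contradiction.

Similarly, every supersolution satisfies $v\ge z-\mathbf 1$, since otherwise a maximizer $i$ of $z-v$ has $g_i(z)\le z_i-1/2$. Thus $H=\{i:z_i>16\tau\}$ solves the separation problem. ∎

## D Arithmetic complexity of SALP

### Proof of Theorem 6

*The answers are consistent.* Within one run of step 3, there are never two queries $z'\preceq_iz''$ with answer $+1$ at $z'$ and $-1$ at $z''$ in coordinate $i$. Rule (a) preserves this property by transitivity. Rules (b) and (c) preserve it because the earlier rules did not apply.

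Given the answers of a run, define two sign oracles:

- $\sigma^-_i(z)=+1$ exactly when some query $z'\preceq_iz$ had answer $+1$ at $i$;
- $\sigma^+_i(z)=-1$ exactly when some query $z'\succeq_iz$ had answer $-1$ at $i$.

Both agree with all the answers. Since SEPARATE is deterministic, the run so far is a prefix of its run on either oracle. It therefore respects the bound $\mathcal T$. If the run finishes, its output $H$ solves the separation problem for both $\sigma^-$ and $\sigma^+$.

*There are at most $k$ runs.* Suppose $\mathcal L$ reaches length $k$. Take $c$ from Theorem 3, and let $t$ be its last nonzero index. Then $\ell_t$ is within $k$ of a $\{-1,0,1\}$-combination of earlier scales. By Theorem 4, it was represented when it was appended, a contradiction.

In each run, $\log\tau\le\mathrm{poly}(n)$. Each query requires a scan of the earlier queries and $\mathrm{poly}(n)$ further operations. This gives the stated count.

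*Every $i\in H$ belongs to $P(A)$.* Consider the final run. The vector $32\tau\mathbf 1$ is a supersolution of $\sigma^-$, so there is a minimal supersolution $v$. Since $i\in H$, we have $v_i>\tau$.

If $v_j>0$, then $\sigma^-_j(v-e_j)=+1$. Otherwise $v-e_j$ would be a smaller supersolution, because $v-e_j\preceq_lv$ for all $l\ne j$. Tracing this sign back through rule (a), we reach a query $z\preceq_jv-e_j$ answered by rule (c). Let $x^j$ be its primal certificate, normalized so that $x^j_j=1$. All its scales are represented.

Let $x^j_l<0$ and $\ell=\log|x^j_l|$. Definition 1 and Proposition 5 at $z$ give $z_l-z_j\ge\kappa+\bar\ell$. Since $z\preceq_jv-e_j$,
$$v_l-v_j\ge\kappa-1+\bar\ell .\tag{5}$$
This has two consequences. First, $v_l\ge v_j-\Lambda$. Second, put $D_l=2^{d_l(v)}$ for all $l$. Then Proposition 5 at $v$ turns (5) into
$$D_j|x^j_l|\le2^{1-\kappa}D_l\le D_l/(2n).\tag{6}$$

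Draw an arc from $j$ to $l$ whenever $v_j>0$ and $x^j_l<0$. Let $U$ be the set reachable from $i$, including $i$. Every $j\in U$ has $v_j\ge v_i-(n-1)\Lambda>0$, so $x^j$ is defined. Let
$$x=\sum_{j\in U}D_jx^j\in W .$$
Outside $U$, all summands are nonnegative. For $l\in U$, (6) gives $x_l\ge D_l/2>0$. Hence $i\in P(A)$.

*No $i\notin H$ belongs to $P(A)$.* Take a maximal subsolution $u$ of $\sigma^+$. Then $u_i<31\tau$, and $\sigma^+_j(u+e_j)=-1$ whenever $u_j<32\tau$. As above, each such $j$ has a dual certificate $y^j$, with $y^j_j=1$, such that
$$u_j-u_l\ge\kappa-1+\bar\ell\qquad\text{whenever } y^j_l<0 \text{ and } \ell=\log|y^j_l|.$$
Let $U$ be the set reachable from $i$ through negative entries of these certificates. Every $j\in U$ has $u_j\le u_i+(n-1)\Lambda<32\tau$.

With $D_l=2^{d_l(u)}$, Proposition 5 gives $|y^j_l|/D_j\le1/(2nD_l)$ for every negative entry. So $y=\sum_{j\in U}y^j/D_j$ is a nonnegative vector of $W^\perp$ with $y_i>0$. By orthogonality, every nonnegative $x\in W$ has $x_i=0$.

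*Bit lengths.* On rational input, clear denominators, so that $A$ is an integer matrix whose largest entry has $L$ bits. Outside the sign tests for log-forms, all numbers have bit length polynomial in $n$ and $L$. Indeed, each certificate is computed afresh from $A$ and from rationals with $\mathrm{poly}(n)$ bits, and each stored scale is given by a ratio of minors.

A sign test multiplies $\mathrm{poly}(n)$ powers of such numbers. The exponents are at most $2^{\pi(n)}$, for a fixed polynomial $\pi$. We distinguish two cases. Starting from 2, square until the result exceeds every entry of $A$ in absolute value, but at most $\pi(n)$ times. This creates only numbers with $O(L)$ bits.

- If the entries are never exceeded, then $L\ge2^{\pi(n)}$. All exponents are at most $L$, so SALP as stated uses numbers of polynomial bit length.
- Otherwise, we have found $L'\le\min\{2L,2^{\pi(n)}\}$ such that all entries are below $2^{L'}$ in absolute value. Every scale then has absolute value at most $n(L'+n)$. In step 2, use the abstraction with $r=0$ and $M_0=k+n(L'+n)$. It represents every scale, so there is only one run. We still have $\log\tau\le\mathrm{poly}(n)$, and the correctness proof and operation count apply unchanged. Now $d(z)=z$ and $\|z\|\le33\tau\le\mathrm{poly}(n)L$. The only large powers needed are $2^{z_j}$ and $2^{M_0}$, which have $\mathrm{poly}(n)L$ bits.

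In both cases all numbers have polynomial bit length. ∎
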